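# Exact Error Thresholds for Trust Region Methods with Inexact Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large a Jacobian error the trust region methods of Lukšan and Vlček for nonlinear equations can tolerate. Let $\underline J$ and $\underline A$ be positive lower bounds for the singular values of the Jacobian and of its approximations, and let $\vartheta$ bound the error. If the Jacobian is uniformly continuous and the approximations are bounded, these methods converge R-linearly to a solution whenever $\vartheta$ is below a number $\Theta$ given by a one-dimensional minimization. They can fail in two dimensions whenever $\vartheta\ge\Theta$. The number $\Theta$ is always more than twice the earlier bound. For Lipschitz Jacobians, a GMRES correction with sufficiently small difference steps extends convergence to $\vartheta<\underline A+\underline J$, with a number of function evaluations independent of the dimension. No deterministic method using only function values and the approximations has this property for $\vartheta\ge\underline A+\underline J$. For a relative form of the error bound, we also find the exact leading term of the deterministic evaluation complexity.

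**Keywords**

Nonlinear equations, trust region methods, inexact Jacobians, sharp convergence conditions, GMRES, evaluation complexity

## 1 Introduction

Consider the equation

$$f(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R^n$ has a continuous Jacobian matrix $J(x)$. At a point $x_i$, a trust region method computes a trial step $s_i$, with $\|s_i\|\le\Delta_i\le\overline\Delta$, from the model $f_i+A_is$. Here $f_i=f(x_i)$, and $A_i$ approximates $J_i=J(x_i)$. The step is judged by the quantities

$$P_i=\|f_i\|-\|f_i+A_is_i\|,\qquad \rho_i=\frac{\|f_i\|-\|f(x_i+s_i)\|}{P_i}.$$

It is *successful* if $\rho_i\ge\underline\rho$, for a given constant $\underline\rho$. It is a *boundary* step if $\|s_i\|=\Delta_i$, and an *interior* step otherwise.

The accuracy of $A_i$ along a vector $s$ can be described by the absolute bounds

$$\|A_is\|\ge\underline A\|s\|,\qquad \|J_is\|\ge\underline J\|s\|,\qquad \|(J_i-A_i)s\|\le\vartheta\|s\|, \tag{1.2}$$

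or by the relative bounds

$$a\|(J_i-A_i)s\|\le\|A_is\|,\qquad b\|(J_i-A_i)s\|\le\|J_is\|. \tag{1.3}$$

All constants are positive, and (1.2) implies (1.3) with $a=\underline A/\vartheta$, $b=\underline J/\vartheta$. Let $\mathcal D$ consist of the points within distance $\overline\Delta$ of the set $\{x:\|f(x)\|\le\|f_1\|\}$. The main theorem uses the following assumptions.

**H1:** $J$ is uniformly continuous on $\mathcal D$.

**H2:** $\underline A\|s_i\|\le\|A_is_i\|\le\overline A\|s_i\|$ for all $i$.

**H3:** The bounds (1.3) hold with $s=s_i$ whenever $s_i$ is an unsuccessful boundary step.

Lukšan and Vlček (Ref. 1, Theorem 1) proved global convergence for a class (T) of such methods, recalled in Definition 1. They assume a bounded Lipschitz Jacobian, H2, and (1.2) on unsuccessful boundary steps, with

$$\vartheta<\frac{\gamma}{1+\gamma}\,\underline J,\qquad \gamma=(1-2\underline\rho)\underline\sigma. \tag{1.4}$$

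The parameter $\underline\sigma\le1/2$ measures the quality of the steps. The bound (1.4) is always below $\underline J/3$. We improve their theorem in two ways.

First, we replace (1.4) by a condition $\vartheta<\Theta$ that is necessary and sufficient for convergence of the whole class (Theorems 1 and 2). We also weaken the smoothness assumption to H1 and obtain an R-linear rate. The threshold always exceeds twice the bound (1.4). For $\underline\sigma=1/2$, which covers steps along $-A_i^{-1}f_i$, it is

$$\Theta=\sqrt{\max(\underline J,\underline\rho\,\underline A)^2+(1-2\underline\rho)\underline A^2}\;>\;\underline J.$$

Thus the error may exceed the smallest singular value of the Jacobian.

Second, we allow extra function values to be spent on correcting $A_i$. Suppose that $J$ is Lipschitz and (1.2) holds for all $s$. Then a deterministic method can solve (1.1) to any accuracy with a dimension-independent number of function values if and only if $\vartheta<\underline A+\underline J$ (Theorems 3 and 4). For the problem class defined by (1.3), the upper and lower bounds have the same leading constant (Corollary 2).

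The global theories of inexact Newton methods in Refs. 2–3 state their conditions in terms of the true Jacobian, and the perturbation theory of Ref. 4 is local. The closest analogue of Theorem 1 that we know, apart from Ref. 1, is Carter's relative error condition for gradients in unconstrained minimization (Ref. 5). Complexity bounds with exact Jacobians are given in Refs. 6–7. Ref. 8 treats inexact linearizations, using a step estimate in which the error is smaller than the regularity constant. We are not aware of an earlier determination of either threshold.

The second part uses several known tools. Brown (Ref. 9) interpreted difference Krylov methods as exact methods for a perturbed matrix. Lemma 3 is a variant of the Faber polynomial estimates of Beckermann and Crouzeix (Ref. 10), and we prove it by their technique. The lower bounds use the resisting oracles of Nemirovsky and Yudin (Ref. 11). Related lower bounds for transpose-free linear solvers appear in Refs. 12–13. In particular, the obstruction behind Theorem 4(a) is the known hardness of perfectly conditioned systems (Ref. 12).

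Section 2 establishes the threshold for the class (T). Section 3 analyses the corrected method, and Section 4 proves the lower bounds.

Remark on notation: norms are Euclidean or spectral, $\mathrm i$ is the imaginary unit, and arithmetic is exact. We suppose that $f_i\ne0$ for all $i$, since otherwise a solution has been found.

## 2 Trust region methods

**Definition 1** (Ref. 1) *Fix $0\le\overline\omega<1$, $0<\underline\sigma\le1/2$, $0<\underline\beta\le\overline\beta<1$ and $0<\underline\rho<1/2$. A method belongs to the class (T) if it obeys the following rules.*

*T1: $\|s_i\|\le\Delta_i$ and $P_i\ge2\underline\sigma\|A_is_i\|$. Interior steps also satisfy $\|f_i+A_is_i\|\le\overline\omega\|f_i\|$.*

*T2: $x_{i+1}=x_i+s_i$ if $\rho_i>0$, and $x_{i+1}=x_i$ otherwise.*

*T3: $0<\Delta_1\le\overline\Delta$. After a successful step, $\Delta_i\le\Delta_{i+1}\le\overline\Delta$. After an unsuccessful step, $\underline\beta\|s_i\|\le\Delta_{i+1}\le\overline\beta\|s_i\|$.*

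The norms $\|f_i\|$ are nonincreasing by T2. Rule T1 and assumption H2 give $s_i\neq0$, $P_i>0$ and

$$\|s_i\|\le\frac{2\|f_i\|}{\underline A}\ \text{ for all steps},\qquad \|s_i\|\ge\frac{(1-\overline\omega)\|f_i\|}{\overline A}\ \text{ for interior steps}. \tag{2.1}$$

Put $e_i=-f_i/\|f_i\|$. We call $\phi\in[0,\pi/2)$ an *admissible angle* if

$$e_i^TA_is_i\ge\|A_is_i\|\cos\phi\quad\text{for all } i. \tag{2.2}$$

From $\|f_i+A_is_i\|\ge-e_i^T(f_i+A_is_i)$ we get

$$e_i^TA_is_i\ge P_i. \tag{2.3}$$

Hence $\phi=\arccos(2\underline\sigma)$ is always admissible.

Let $\Gamma$ be the ray of complex numbers $\xi+\mathrm i\eta$ with $\eta\ge0$ and $\xi-\eta\tan\phi=\underline\rho$. Define

$$\Theta_\phi(a,b)=\min_{\zeta\in\Gamma}\ |\zeta-1|\max\left(a,\frac b{|\zeta|}\right). \tag{2.4}$$

This function is homogeneous of degree one. For $a=\underline A/\vartheta$ and $b=\underline J/\vartheta$, the condition $\Theta_\phi(a,b)>1$ therefore means $\vartheta<\Theta_\phi(\underline A,\underline J)$. We also need the compact set

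$$\Lambda=\{\zeta\in\mathbb C:\ a|\zeta-1|\le1,\ \ b|\zeta-1|\le|\zeta|\}.$$

The map $t\mapsto1-1/t$ carries onto $\Lambda$ the complement, in the Riemann sphere, of

$$\Omega=\{t:|t|<a\}\cup\{t:|t-1|<b\}. \tag{2.5}$$

**Lemma 1** *(a) If $\Theta_\phi(a,b)>1$, there is $\mu>0$ such that*

$$\xi-|\eta|\tan\phi\ge\underline\rho+\mu\quad\text{for all }\xi+\mathrm i\eta\in\Lambda. \tag{2.6}$$

*(b) For all $a,b>0$, with $c=\cos\phi$,*

$$(1-\underline\rho)\,c\,\max(a,b)\le\Theta_\phi(a,b)\le\sqrt{a^2+b^2}. \tag{2.7}$$

*(c) $\Theta_0(a,b)^2=\max(b,\underline\rho a)^2+(1-2\underline\rho)a^2$.*

**Proof** (a) Every point outside $\Omega$ can be joined to infinity by a vertical ray that avoids $\Omega$. So $\Lambda$ is connected. It contains $1$, is symmetric about the real axis, and misses $\Gamma$ by hypothesis. Thus the continuous function $\xi-|\eta|\tan\phi$ takes the value $1$ on $\Lambda$ but never the value $\underline\rho$. Connectedness and compactness give (2.6).

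(b) The ray $\Gamma$ lies on the line $\operatorname{Re}(e^{\mathrm i\phi}\zeta)=\underline\rho c$, whose distance from $1$ is $(1-\underline\rho)c$. The map $\zeta\mapsto1/\zeta$ sends this line into the circle with centre $e^{\mathrm i\phi}/(2\underline\rho c)$ and radius $1/(2\underline\rho c)$. Hence, on $\Gamma$,

$$\frac{|\zeta-1|}{|\zeta|}\ge\frac{1-|e^{\mathrm i\phi}-2\underline\rho c|}{2\underline\rho c}=\frac{2(1-\underline\rho)c}{1+\sqrt{1-4c^2\underline\rho(1-\underline\rho)}}\ge(1-\underline\rho)c.$$

This proves the lower bound. For the upper bound we may assume $a^2+b^2=1$. Then $\mathrm ib/a$ belongs to $\Lambda$ and violates (2.6), so $\Theta_\phi(a,b)\le1$.

(c) For $\phi=0$, the number $r=|\zeta|$ ranges over $[\underline\rho,\infty)$. The square of the expression in (2.4) is $(r^2+1-2\underline\rho)\max(a^2,b^2/r^2)$. It decreases for $r<b/a$ and increases for $r>b/a$, so its minimum is at $r=\max(\underline\rho,b/a)$. □

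For $\cos\phi=2\underline\sigma$, inequality (2.7) gives $\Theta_\phi(\underline A,\underline J)>2\gamma\underline J$, which is more than twice the bound (1.4).

As in Ref. 1, which follows Powell (Ref. 14), convergence rests on a lower bound for the steps. The new point is to keep track of the direction of $J_is_i$ relative to $A_is_i$.

**Lemma 2** *Let a method of the class (T) satisfy H1–H3, and let $\Theta_\phi(a,b)>1$ for an admissible angle $\phi$. Then there is $c_1>0$ with $\|s_i\|\ge c_1\|f_i\|$ for all $i$.*

**Proof** (a) Let $s_i$ be an unsuccessful boundary step. Put $w=A_is_i$ and $y=J_is_i$. Write $y=\xi w+z$ with $z\perp w$ and $\|z\|=\eta\|w\|$. For $\zeta=\xi+\mathrm i\eta$ we have

$$\|y\|=|\zeta|\,\|w\|,\qquad \|y-w\|=|\zeta-1|\,\|w\|,$$

so $\zeta\in\Lambda$ by H3. By (2.2), the component of $e_i$ orthogonal to $w$ has length at most $\sin\phi$. Therefore

$$|e_i^Tz|\le\eta\|w\|\sin\phi\le(\eta\tan\phi)\,e_i^Tw.$$

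Together with (2.6) and (2.3), this gives

$$e_i^Ty\ge(\underline\rho+\mu)\,e_i^Tw\ge(\underline\rho+\mu)P_i. \tag{2.8}$$

(b) Since $J$ is uniformly continuous on the union of the segments $[x_i,x_i+s_i]$, there is $r>0$, independent of $i$, such that

$$\|s_i\|\le r\ \Longrightarrow\ \|f(x_i+s_i)-f_i-J_is_i\|\le\mu\underline\sigma\,\underline A\|s_i\|\le\tfrac12\mu P_i.$$

Suppose that the step in (a) has length at most $r$. The inequality of arithmetic and geometric means gives

$$\|f_i+y\|\le\frac{\|f_i+y\|^2+\|f_i\|^2}{2\|f_i\|}=\|f_i\|-e_i^Ty+\frac{\|y\|^2}{2\|f_i\|}.$$

Since the step is unsuccessful, (2.8) yields

$$\underline\rho P_i>\|f_i\|-\|f(x_i+s_i)\|\ge\left(\underline\rho+\frac\mu2\right)P_i-\frac{\|y\|^2}{2\|f_i\|}.$$

Thus $\|y\|^2>\mu P_i\|f_i\|\ge2\mu\underline\sigma\|w\|\|f_i\|$. Using $\|y\|\le(1+1/a)\|w\|$ and $\|w\|\le\overline A\|s_i\|$, we find

$$\|s_i\|\ge\frac{2\mu\underline\sigma}{(1+1/a)^2\overline A}\,\|f_i\|.$$

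A step longer than $r$ satisfies $\|s_i\|\ge(r/\|f_1\|)\|f_i\|$. In view of (2.1), there is therefore $c_0>0$ such that $\|s_i\|\ge c_0\|f_i\|$ for every unsuccessful step and every interior step.

(c) Put $c_1=\min(\underline\beta c_0,\Delta_1/\|f_1\|)$. A successful step does not reduce the radius, and an unsuccessful one gives $\Delta_{i+1}\ge\underline\beta c_0\|f_i\|$. By induction, $\Delta_i\ge c_1\|f_i\|$ for all $i$. This covers all boundary steps. □

**Theorem 1** *Let a method of the class (T) be applied to a continuously differentiable mapping $f$, and let H2–H3 hold. Suppose that*

$$\Theta_\phi(a,b)>1$$

*for an admissible angle, for instance $\phi=\arccos(2\underline\sigma)$. Suppose also that H1 holds or that the ratios $\Delta_{i+1}/\Delta_i$ are bounded. Then $x_i\to x^\star$ with $f(x^\star)=0$, and both $\|f_i\|$ and $\|x_i-x^\star\|$ tend to zero R-linearly.*

**Proof** (a) Assume H1. By Lemma 2, a successful step gives

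$$\|f_i\|-\|f_{i+1}\|\ge2\underline\rho\,\underline\sigma\,\underline A\|s_i\|\ge2\underline\rho\,\underline\sigma\,\underline Ac_1\|f_i\|. \tag{2.9}$$

Choose $k\ge1$ with $4\overline\beta^k\le c_1\underline A$. If the steps $s_i,\dots,s_{i+k-1}$ are all unsuccessful, then Lemma 2, T3 and (2.1) give

$$c_1\|f_{i+k}\|\le\|s_{i+k}\|\le\overline\beta^k\|s_i\|\le\frac{2\overline\beta^k}{\underline A}\|f_i\|\le\frac{c_1}2\|f_i\|.$$

So every block of $k$ iterations multiplies the residual norm by at most a fixed factor smaller than one. By (2.1), the norms $\|s_i\|$ are then bounded by a decreasing geometric sequence. All assertions follow.

(b) Assume instead that $\Delta_{i+1}/\Delta_i$ is bounded. Then there is $C$ such that $\|s_{i+1}\|\le C\|s_i\|$ for all $i$. For boundary steps $s_i$ this follows from the assumption, and for interior steps from (2.1). After an unsuccessful step, $\|s_{i+1}\|\le\overline\beta\|s_i\|$. The first inequality in (2.9) does not need H1, and it bounds the total length of the successful steps. Hence, for every $N$,

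$$(1-\overline\beta)\sum_{i=1}^N\|s_i\|\le\|s_1\|+\frac{C\|f_1\|}{2\underline\rho\,\underline\sigma\,\underline A}.$$

All segments $[x_i,x_i+s_i]$ therefore lie in a compact set, on which $J$ is uniformly continuous. Lemma 2 used H1 only for this property, so part (a) applies. □

The condition in Theorem 1 cannot be relaxed, even to a non-strict inequality.

**Theorem 2** *Fix the parameters of Definition 1 and numbers $\underline A,\underline J>0$. Let $\cos\phi=2\underline\sigma$ and $\vartheta\ge\Theta_\phi(\underline A,\underline J)$. There are a mapping $f:\mathbb R^2\to\mathbb R^2$ and a run of a method of the class (T), with a constant matrix $A_i$, such that:*

- *$J$ is Lipschitz, and $J$ and $J^{-1}$ are bounded on $\mathbb R^2$;*
- *(1.2) holds for all $i$ and all $s$;*
- *$\|f_i\|\ge1/2$ for all $i$.*

*If $\vartheta>\Theta_\phi(\underline A,\underline J)$, then $f$ can be chosen affine.*

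**Proof** Identify $\mathbb R^2$ with $\mathbb C$ and put $c=\cos\phi$. Let $\zeta\in\Gamma$ attain the minimum that defines $\Theta_\phi(\underline A,\underline J)$, and put $\alpha=\max(\underline A,\underline J/|\zeta|)$. We let $A_i$ be multiplication by $\alpha$, and we shall arrange that $J_i$ is multiplication by $\alpha\zeta$. Then (1.2) holds. Constants in $O(\cdot)$ are independent of $i$ and of the small number $\Delta_1$.

(a) We first construct the points and the function values. Start from $x_1=0$ and $f_1=1$. Put $\Delta_i=\overline\beta^{i-1}\Delta_1$ and

$$\tau_i=\frac{\alpha\Delta_i}{|f_i|},\qquad \phi_i=\arccos\left(c+\tau_i\frac{1-c^2}2\right),\qquad s_i=-\Delta_ie^{\mathrm i\phi_i}\frac{f_i}{|f_i|}.$$

While $|f_i|\ge1/2$, these are well defined for small $\Delta_1$, and $\phi_i=\phi+O(\Delta_i)$. The choice of $\phi_i$ gives $|1-\tau_ie^{\mathrm i\phi_i}|=1-c\tau_i$. Thus $P_i=c\alpha\Delta_i$, and T1 holds.

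Let $g_i=f_i+\alpha\zeta s_i$. Taylor expansion gives

$$|f_i|-|g_i|=\alpha\Delta_i\operatorname{Re}(e^{\mathrm i\phi}\zeta)+O(\Delta_i^2). \tag{2.10}$$

The first term equals $\underline\rho P_i$, since $\zeta\in\Gamma$. Let $C\Delta_i^2$, with $C>0$, bound the absolute value of the remainder. Set

$$p_i=2C\Delta_i^2\frac{g_i}{|g_i|},\qquad x_{i+1}=x_i+s_i,\qquad f_{i+1}=g_i+p_i.$$

Then

$$\underline\rho P_i-3C\Delta_i^2\le|f_i|-|f_{i+1}|\le\underline\rho P_i-C\Delta_i^2.$$

For small $\Delta_1$ we get $0<\rho_i<\underline\rho$, so T2 and T3 hold. Moreover, $f_{i+1}-f_i=O(\Delta_i)$. By induction, $f_i=1+O(\Delta_1)$ and $|f_i|\ge1/2$ for all $i$.

(b) We now interpolate these values. The linear form $\ell(x)=-\operatorname{Re}(e^{-\mathrm i\phi}x)$ satisfies $\ell(s_i)\ge\Delta_i/2$ when $\Delta_1$ is small. Take a smooth function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

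$$f(x)=1+\alpha\zeta x+\sum_{i\ge1}p_i\,\chi\left(\frac{\ell(x-x_i)}{\ell(s_i)}\right).$$

The $i$th term has first derivative $O(\Delta_i)$ and second derivative $O(1)$. These derivatives vanish outside the strip $\ell(x_i)<\ell(x)<\ell(x_{i+1})$, and the strips are disjoint. Hence $J$ is Lipschitz and differs from multiplication by $\alpha\zeta$ by $O(\Delta_1)$ everywhere. In particular, $J$ and $J^{-1}$ are bounded. By construction, $f(x_i)=f_i$ and $J(x_i)=\alpha\zeta$.

(c) If $\vartheta>\Theta_\phi(\underline A,\underline J)$, move $\zeta$ slightly to the left and recompute $\alpha$. Then (1.2) still holds, and $0<\operatorname{Re}(e^{\mathrm i\phi}\zeta)<\underline\rho c$. By (2.10), the construction works with $p_i=0$. □

Theorem 1 also gives a simple joint condition on the Jacobian error and the tolerance of the linear solver. It needs no assumption on a preconditioner.

**Corollary 1** *Let H1 hold, let the matrices $A_i$ be bounded, and let $\|J_i^{-1}\|\le1/\underline J$ and $\|J_i-A_i\|\le\vartheta$. Let $d_i$ be any vector with $\|f_i+A_id_i\|\le\overline\omega\|f_i\|$. Take $s_i=\tau_id_i$ with $\tau_i=\min(1,\Delta_i/\|d_i\|)$, and use T2–T3. If*

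$$\vartheta<(1-\underline\rho)\sqrt{1-\overline\omega^2}\;\underline J,$$

*then the conclusion of Theorem 1 holds.*

**Proof** By convexity, $P_i\ge\tau_i(1-\overline\omega)\|f_i\|$. Also $\|A_is_i\|\le\tau_i(1+\overline\omega)\|f_i\|$. So T1 holds with $2\underline\sigma=(1-\overline\omega)/(1+\overline\omega)$. Assumption H2 holds with $\underline A=\underline J-\vartheta$. The vector $A_id_i$ lies in the ball of radius $\overline\omega\|f_i\|$ about $-f_i$, so $\phi=\arcsin\overline\omega$ is admissible. Apply (2.7) and Theorem 1. □

Thus a sufficiently small $\underline\rho$ gives convergence whenever

$$(\vartheta/\underline J)^2+\overline\omega^2<1. \tag{2.11}$$

This region is exact. To see it, let $f(x)=x$ on $\mathbb C$, and write $\vartheta=\sin\psi$, $\overline\omega=\sin\phi$ with $\psi,\phi\in[0,\pi/2)$. The choices $A_i=e^{-\mathrm i\psi}\cos\psi$ and $A_id_i=-f_ie^{\mathrm i\phi}\cos\phi$ meet both tolerances. If (2.11) fails, then $\phi+\psi\ge\pi/2$, and no positive multiple of $d_i$ reduces the residual.

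## 3 Iterative solution of linear subproblems

By (2.7) and Theorem 2, no choice of parameters makes the whole class (T) converge for $\vartheta\ge(\underline A^2+\underline J^2)^{1/2}$. To go further, we use $A_i$ as a preconditioner for GMRES (Ref. 15) and replace products with $J_i$ by differences. For nonsingular matrices and $B=J_iA_i^{-1}$, the bounds (1.3) for all $s$ read

$$\|I-B\|\le1/a,\qquad \|I-B^{-1}\|\le1/b. \tag{3.1}$$

The notion of a well-preconditioned matrix in Ref. 1 corresponds to $a>1$. In this section we need only $a+b>1$.

Under this condition, the set $\Omega$ in (2.5) is a Jordan domain. Let $\Psi$ map it conformally onto the unit disc, with $\Psi(0)=0$ and $\Psi'(0)>0$. This map extends continuously to the boundary. By symmetry, it is real and increasing on $\Omega\cap\mathbb R$. Define

$$q=q(a,b)=\Psi(1)\in(0,1).$$

The value of $q$ follows from a standard computation (compare Ref. 10, Corollary 6). If $|a-b|\ge1$, then $\Omega$ is a disc and $q=1/\max(a,b)$. Otherwise, let $t_+$ be an intersection point of the two circles. Let $\psi_0,\psi_1$ be the angles at $0$ and $1$ of the triangle with vertices $0,1,t_+$. The map $(t-t_+)/(t-\overline{t_+})$ takes $\Omega$ onto a sector of opening $2\pi-\psi_0-\psi_1$. It takes $0$ and $1$ to points of the unit circle at angles $\psi_0$ and $\psi_1$ from the respective sides. Opening the sector to a half-plane gives

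$$q=\frac{\cos\big(\lambda(\psi_0+\psi_1)/2\big)}{\cos\big(\lambda(\psi_0-\psi_1)/2\big)},\qquad \lambda=\frac{\pi}{2\pi-\psi_0-\psi_1}. \tag{3.2}$$

For example, $q(1,1)=1/\sqrt2$. The triangle identity $\tan(\psi_0/2)\tan(\psi_1/2)=(a+b-1)/(a+b+1)$ shows that

$$\ln(1/q)\sim(a+b-1)/4\quad\text{as } a+b\downarrow1\text{ with } a/b\text{ fixed}. \tag{3.3}$$

**Lemma 3** *Let $a+b>1$, and let $B$ be a nonsingular real matrix satisfying (3.1) with strict inequalities. For every $m\ge1$ there is a real polynomial $p$ of degree at most $m$ with $p(0)=1$ and $\|p(B)\|\le8q^m$.*

**Proof** If $q^{-m}<8$, take $p=1$. Assume from now on that $q^{-m}\ge8$.

(a) Put $E=B-I$ and $T(t)=E(I+tE)^{-1}$. Then $\|T(0)\|<1/a$ and $\|T(1)\|<1/b$. Let $t$ lie in the closure of one of the discs in (2.5), with centre $t_0\in\{0,1\}$. The matrix $Y=(t-t_0)T(t_0)$ has norm less than one, and $I+tE=(I+t_0E)(I+Y)$. So $T$ is holomorphic near $\overline\Omega$.

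The boundary of $\Omega$ consists of at most two circular arcs. Parametrize each by $\theta=\arg(t-t_0)$, so that $\oint d\theta\le4\pi$. On each arc put $S=(t-t_0)T(t)=Y(I+Y)^{-1}$. Then $T\,dt=\mathrm iS\,d\theta$, and the matrix

$$W=I-S-S^*=(I+Y^*)^{-1}(I-Y^*Y)(I+Y)^{-1}$$

is positive semidefinite.

(b) Define

$$R(z)=\operatorname*{Res}_{t=0}\ \Psi(t)^{-m}\frac z{1+tz}.$$

This is a real polynomial of degree at most $m$. Cauchy's theorem gives

$$\oint S\,d\theta=0,\qquad \oint\Psi^mS\,d\theta=0,\qquad \oint\Psi^{-m}S\,d\theta=2\pi R(E).$$

Since $|\Psi|=1$ on the boundary, the second identity also gives $\oint\Psi^{-m}S^*d\theta=0$. Therefore

$$\oint W\,d\theta=\Big(\oint d\theta\Big)I,\qquad 2\pi R(E)=\Big(\oint\Psi^{-m}d\theta\Big)I-\oint\Psi^{-m}W\,d\theta.$$

By the Cauchy–Schwarz inequality and $W\succeq0$, the last integral has norm at most $\|\oint W\,d\theta\|\le4\pi$. Hence $\|R(E)\|\le4$.

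(c) The residue theorem gives

$$\frac1{2\pi\mathrm i}\oint\frac{\Psi^{-m}\,dt}{t-1}=R(-1)+q^{-m},\qquad \frac1{2\pi\mathrm i}\oint\frac{\Psi^m\,dt}{t-1}=q^m.$$

Adding the conjugate of the second identity to the first, we obtain

$$R(-1)+q^{-m}+q^m=\frac1\pi\oint\Psi^{-m}\,d\arg(t-1).$$

The total variation of $\arg(t-1)$ on each circular arc is at most $2\pi$. Hence $|R(-1)|\ge q^{-m}-4\ge q^{-m}/2$. The polynomial $p(z)=R(z-1)/R(-1)$ has the required properties. □

**Algorithm 1**

**Data:** $0<\omega\le1/8$, $0<\delta\le\overline\Delta$, $0<\Delta_1\le\overline\Delta$, and a point $x_1$. Perform Steps 1–3 for $i=1,2,\dots$

**Step 1: Difference GMRES.** Set $v_1=f_i/\|f_i\|$. For $j=1,2,\dots$ compute

$$h_j=\frac{\delta}{j\|A_i^{-1}v_j\|},\qquad u_j=\frac{f(x_i+h_jA_i^{-1}v_j)-f_i}{h_j},$$

and find $w=\sum_{l\le j}z_lu_l$ minimizing $\|f_i+w\|$. If $\|f_i+w\|\le\omega\|f_i\|$, set $d=A_i^{-1}\sum_{l\le j}z_lv_l$ and go to Step 2. Otherwise obtain $v_{j+1}$ by orthonormalizing $u_j$ against $v_1,\dots,v_j$.

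**Step 2: Trial step.** Set $\tau=\min(1,\Delta_i/\|d\|)$ and $s_i=\tau d$. Compute $\rho_i$ using $P_i=\|f_i\|-\|f_i+\tau w\|$, and apply T2.

**Step 3: Radius.** If $\rho_i\ge\underline\rho=1/4$, set $\Delta_{i+1}=\min(2\Delta_i,\overline\Delta)$. Otherwise set $\Delta_{i+1}=\|s_i\|/2$.

This is a method of the class (T) whose model matrix is the low-rank correction $A_i+\sum_l(u_l-v_l)v_l^TA_i$. We analyse it under the following assumption.

**H4:** $J$ is Lipschitz on $\mathcal D$ with constant $L>0$. For all $i$, $\|A_i^{-1}\|\le1/\underline A$ and $\|J_i^{-1}\|\le1/\underline J$, and (1.3) holds for all $s$.

No upper bound on $\|A_i\|$ or $\|J_i\|$ is needed. Under (1.2), the condition $a+b>1$ below means $\vartheta<\underline A+\underline J$.

**Theorem 3** *Let H4 hold with $a+b>1$. Choose $0<\hat a<a$ and $0<\hat b<b$ with $\hat a+\hat b>1$, and let*

$$\frac{L\delta}{\underline A}<\min\left\{\frac1{\hat a}-\frac1a,\ \ \frac b{1+b}-\frac{\hat b}{1+\hat b},\ \ \frac{\omega\hat b}{1+\hat b}\right\}. \tag{3.4}$$

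*Put*

$$m=\left\lceil\frac{\ln(8/\omega)}{\ln(1/q(\hat a,\hat b))}\right\rceil,\qquad \underline\Delta=\min\left(\Delta_1,\frac{\underline J}{4L}\right).$$

*Then Algorithm 1 is well defined and its iterates converge to a solution. For $0<\varepsilon<\|f_1\|$, it reaches $\|f_i\|\le\varepsilon$ after at most*

$$(m+1)\left[\frac{20\|f_1\|}{\underline J\,\underline\Delta}+\log_2\frac{\Delta_1}{\omega\underline\Delta}+\frac{\ln(\|f_1\|/\varepsilon)}{\ln(1/(3\omega))}\right] \tag{3.5}$$

*evaluations of $f$, not counting $f_1$.*

**Proof** (a) We first bound the number of inner steps. Put $B=J_iA_i^{-1}$ and $\kappa=L\delta/\underline A$. The Lipschitz condition gives $\|u_l-Bv_l\|\le\kappa/(2l)$. After $j$ inner steps, define

$$\hat B=B+\sum_{l\le j}(u_l-Bv_l)v_l^T.$$

Then $\hat Bv_l=u_l$ for $l\le j$, so these are exact GMRES steps for $\hat B$. Since $\sum_l1/(4l^2)<1$, we have $\|\hat B-B\|\le\kappa$. Also $\|B^{-1}\|\le\beta:=1+1/b$, and $\beta\kappa<1$ by (3.4). Hence $\hat B$ is nonsingular, and (3.1) and (3.4) give

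$$\|I-\hat B\|\le\frac1a+\kappa<\frac1{\hat a},\qquad \|I-\hat B^{-1}\|\le\frac1b+\frac{\beta^2\kappa}{1-\beta\kappa}=\frac1{1/\beta-\kappa}-1<\frac1{\hat b}.$$

Because $\hat B$ is nonsingular, the orthonormalization can break down only when the GMRES residual is already zero. By Lemma 3, the residual norm after $j$ steps is at most $8q(\hat a,\hat b)^j\|f_i\|$. So Step 1 ends with $j\le m$, and each outer iteration costs at most $m+1$ evaluations.

(b) The vector $w=\hat BA_id$ is an orthogonal projection of $-f_i$, so $\|w\|\le\|f_i\|$. By (3.4),

$$\|J_id-w\|=\|(B-\hat B)\hat B^{-1}w\|\le\kappa(1+1/\hat b)\|f_i\|\le\omega\|f_i\|.$$

This gives $\|d\|\le9\|f_i\|/(8\underline J)$ and

$$\|f(x_i+s_i)\|\le\|f_i+\tau w\|+\tau\omega\|f_i\|+\tfrac12L\|s_i\|^2. \tag{3.6}$$

By convexity, $P_i\ge7\tau\|f_i\|/8$. Consequently

$$1-\rho_i\le\frac17+\frac{9L\|s_i\|}{14\underline J}.$$

Every step of length at most $\underline J/(2L)$ is therefore successful. It follows that $\Delta_i\ge\underline\Delta$ for all $i$.

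(c) We count the outer iterations in two phases, as is usual for damped Newton methods (Ref. 6). Put $F_0=\underline J\,\underline\Delta/2$. While $\|f_i\|>F_0$, we have

$$\tau\|f_i\|\ge\min\big(\|f_i\|,\ 8\underline J\,\underline\Delta/9\big)\ge F_0.$$

A successful step then lowers the residual norm by at least $7F_0/32>\underline J\,\underline\Delta/10$. So this phase has at most $10\|f_1\|/(\underline J\,\underline\Delta)$ successful steps. Each of them at most doubles the radius, and each unsuccessful step at least halves it. The number of unsuccessful steps thus exceeds the number of successful ones by at most $\log_2(\Delta_1/\underline\Delta)$.

(d) Once $\|f_i\|\le F_0$, we have $\|d\|<\underline\Delta$. Then $\tau=1$, the step is successful, and (3.6) gives

$$\|f_{i+1}\|\le\left(2\omega+\frac{L\|f_i\|}{\underline J^2}\right)\|f_i\|.$$

Since $LF_0/\underline J^2\le1/8$, the factor is below $1/2$. After $\lceil\log_2(1/(8\omega))\rceil\le\log_2(1/\omega)-2$ further iterations, it is at most $3\omega$. Adding the counts gives (3.5). The step lengths are eventually bounded by a decreasing geometric sequence, so the iterates converge to a zero of $f$. □

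## 4 Computational complexity

We now compare Algorithm 1 with arbitrary deterministic methods. Such a method knows $x_1$, $f(x_1)$, the problem constants and the approximation $A(x)$ of $J(x)$. It evaluates $f$ at points $y_1,y_2,\dots$, each chosen from the preceding answers. Its output must be $x_1$ or one of these points. It has no direct access to $J$ or $J^T$.

**Theorem 4** *Consider any deterministic method started at $x_1=0$.*

*(a) Let $\vartheta\ge\underline A+\underline J$ and $A=\underline AI$. For every $n\ge2$ there is an affine mapping $f$, satisfying (1.2) for all $s$, such that $\|f(0)\|=1$ and $\|f(y_k)\|\ge1$ for $k\le n-1$.*

*(b) Let $a+b>1$, $m\ge1$, $n\ge(m+2)^2$ and $A=I$. There is an affine mapping $f$, satisfying (1.3) for all $s$, such that $\|f(0)\|=1$ and $\|f(y_k)\|\ge q(a,b)^k$ for $k\le m$.*

**Proof** (a) Fix a unit vector $g$ and put $f(0)=g$. As the queries arrive, extend a linear isometry $Q$ from $\operatorname{span}\{y_1,\dots,y_k\}$ into $g^\perp$, and answer $g+\underline JQy_k$. This is possible for $k\le n-1$, and every answer has norm at least one. Finally, extend $Q$ to an orthogonal matrix. The mapping $f(x)=g+\underline JQx$ agrees with all answers, and $\|\underline JQ-\underline AI\|\le\vartheta$.

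(b) We first construct a matrix on which polynomial methods are slow. Let $\nu$ be the image, under $t\mapsto1-1/t$, of the harmonic measure of $\Omega$ at the point $1$. It is a probability measure on $\Lambda$ with infinite support.

Let $p$ be a polynomial of degree at most $k$ with $p(0)=1$. The function $p(1-1/t)\Psi(t)^k$ is holomorphic in $\Omega$, continuous on $\overline\Omega$, and equal to $q^k$ at $t=1$. Since $|\Psi|=1$ on the boundary, the mean value property and the Cauchy–Schwarz inequality give

$$\int|p|^2\,d\nu\ge q^{2k}. \tag{4.1}$$

By Carathéodory's convexity theorem, there is a probability measure on $N\le(m+1)(m+2)/2$ points of $\Lambda$ that gives the same integrals as $\nu$ to the functions $\operatorname{Re}(\zeta^j\overline\zeta^{\,l})$, $0\le j\le l\le m$. Denote its points by $\zeta_r$ and its weights by $\nu_r$. On $\mathbb C^N=\mathbb R^{2N}$, put $H=\operatorname{diag}(\zeta_r)$ and $g_1=(\sqrt{\nu_r})_r$. Then

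$$\|p(H)g_1\|^2=\int|p|^2\,d\nu \tag{4.2}$$

for every real polynomial $p$ of degree at most $m$. In particular, $g_1,Hg_1,\dots,H^mg_1$ are linearly independent over $\mathbb R$. Orthonormalize them in this order, and complete the result to an orthonormal basis $g_1,\dots,g_{2N}$.

For a linear isometry $U:\mathbb R^{2N}\to\mathbb R^n$, set

$$f(x)=Ug_1+x+U(H-I)U^Tx.$$

The Jacobian is orthogonally similar to the direct sum of $H$ and an identity matrix. Since every $\zeta_r$ lies in $\Lambda$, it satisfies (1.3) with $A=I$.

We choose the vectors $u_k=Ug_k$ during the run. Fix a unit vector $u_1$. After receiving $y_k$, choose a unit vector $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and $y_1,\dots,y_k$. After $m$ queries, complete the orthonormal system with vectors orthogonal to all the queries. There is room for this because $2N+m\le n$.

By construction, $U^Ty_k\in\operatorname{span}\{g_1,\dots,g_k\}$. So $f(y_k)$ depends only on $y_k$ and $u_1,\dots,u_{k+1}$, and all answers are consistent with the final mapping. Moreover,

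$$U^Tf(y_k)=g_1+HU^Ty_k=p(H)g_1$$

for a real polynomial $p$ of degree at most $k$ with $p(0)=1$. Now (4.1) and (4.2) give $\|f(y_k)\|\ge q^k$. □

Fix positive numbers $a,b,\underline A,\underline J,L,F$. Consider all problems $(f,A,x_1)$, of all dimensions, such that $\|f(x_1)\|\le F$ and the conditions of H4 hold at every point of $\mathbb R^n$. Let $N(\varepsilon)$ be the least number of evaluations with which a deterministic method can guarantee a residual norm of at most $\varepsilon$ on this class.

**Corollary 2** *If $a+b\le1$, then $N(\varepsilon)=\infty$ for every $\varepsilon<F$. If $a+b>1$, then*

$$N(\varepsilon)=(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln(1/q(a,b))}\qquad\text{as }\varepsilon\to0.$$

**Proof** Replacing an affine mapping $f(x)$ by $Ff(tx)$, and $A$ by $FtA$, preserves (1.3). For large $t$, this places the examples of Theorem 4 in the class. Part (a), used with $(a,b,1)$ in place of $(\underline A,\underline J,\vartheta)$, proves the first assertion. Part (b) proves the lower bound in the second.

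For the upper bound, apply (3.5). Let first $\varepsilon\to0$ and then $\omega\to0$, with $\delta$ chosen to satisfy (3.4). This gives

$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\ln(1/\varepsilon)}\le\frac1{\ln(1/q(\hat a,\hat b))}.$$

Let $q(a,b)<r<1$. When $(\hat a,\hat b)$ is close enough to $(a,b)$, the corresponding domain (2.5) contains the compact set $\Psi^{-1}(\{|z|\le r\})$. The Schwarz lemma then gives $q(\hat a,\hat b)\le q(a,b)/r$. Letting $r\to1$ completes the proof. □

By (3.3), the leading coefficient is asymptotic to $4/(a+b-1)$ as the threshold is approached with $a/b$ fixed.

Table 1 compares the admissible errors for $\underline\sigma=1/2$ and for the value $\underline\rho=0.1$ used in the experiments of Ref. 1.

Table 1: *Admissible Jacobian errors when $\underline A=\underline J$.*

| Method | Result | Bound on $\vartheta/\underline J$ | Sharpness |
|---|---|---|---|
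| Class (T) | Ref. 1, Theorem 1 | $2/7\approx0.29$ | not sharp |
| Class (T) | Theorem 1 | $\sqrt{1.8}\approx1.34$ | Theorem 2 |
| Algorithm 1, with dimension-independent cost | Theorem 3 | $2$ | Theorem 4(a) |

Both new thresholds are exact for the absolute bounds (1.2) as well as for the relative bounds (1.3). The leading constant in Corollary 2 is proved exact only for the relative bounds, and the lower bounds of this section concern deterministic methods only.
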